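# Local convergence rates of the semismooth Newton-CG dual PPA and the ADMM on Gaussian spectral norm approximation problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the best spectral norm approximation of an $m\times n$ matrix by a linear combination of $p$ others. All entries are independent standard Gaussians, $m\le n$, $p\to\infty$ and $p/(mn)\to0$. For the dual proximal point algorithm (PPA) with parameter $\lambda$, put $\theta=\lambda p/(\sqrt m+\sqrt n)$ and keep $\theta$ bounded away from zero. We prove that, with probability tending to one and up to factors $1+o(1)$, the semismooth Newton matrix at the solution has condition number at most $1+\theta$ and the PPA has local rate at most $1/(1+\theta)$. For $\theta=1$, one Newton step with four conjugate gradient steps per outer iteration gives a local rate below $2/3$. If in addition $m\ge2$ and $pm^{1/6}/\sqrt n\to\infty$, the first two bounds are attained. In that case the alternating direction method of multipliers (ADMM) with unit step length has local rate at least $1-(2+o(1))\sqrt{p/(mn)}$ for every fixed penalty parameter, while an explicit penalty achieves a rate of at most $1-(1-o(1))\sqrt{p/(mn)}$.

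**Keywords** Spectral norm approximation · PPA · Semismooth Newton-CG method · ADMM · Average-case analysis

**Mathematics Subject Classification** 90C25 · 65F10 · 60B20

## 1 Introduction

Let $A_0,A_1,\dots,A_p\in\Re^{m\times n}$, where $m\le n$ and $1\le p<mn$. We identify $\Re^{m\times n}$ with $\Re^N$, $N=mn$, and write $A$ for the $N\times p$ matrix with columns $A_1,\dots,A_p$. The unconstrained matrix norm approximation problem and its dual are

$$\min_{y\in\Re^p}\|A_0-Ay\|_2,\qquad \max\{\langle A_0,Z\rangle\mid A^TZ=0,\ \|Z\|_*\le1\},\tag{1}$$

where $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms.

Chen, Liu, Sun and Toh [6] applied the PPA to the dual problem and solved its subproblems by a semismooth Newton method with conjugate gradient (CG) inner iterations. Their results for random instances of (1) are remarkably uniform [6, Table 1]. As $mn$ ranges from $9\cdot10^4$ to $2\cdot10^6$, the method takes 14 to 18 outer iterations, about one Newton step per outer iteration, and on average 4.0 to 4.2 CG steps per Newton step. The ADMM takes 300 to 821 iterations. Is there a reason why so few CG steps can suffice regardless of the dimensions, and could a better tuned ADMM do as well?

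The convergence results known to us do not decide this. Local linear rates are available for the PPA [7,18], for the ADMM [11,13,14] and for related methods [12]. Their constants are error bound moduli or spectral quantities of the individual instance, such as the angle between two subspaces [5]. The closest result on the Newton systems is due to Zhao, Sun and Toh [20]. For semidefinite programs, they bound the condition number in terms of the penalty parameter and of matrices that depend on the solution. None of these quantities is evaluated in terms of the dimensions.

On the probabilistic side, CG has been analyzed precisely on Wishart and spiked covariance matrices [8,10]. The Newton matrix is of a different kind, since it has the form $A^TVA$ with $V$ depending on $A$ through the optimal solution. The rank of the solution of a random semidefinite program is studied in [2,21]. Hessians at minimizers of smooth random objectives are studied in [3], in the regime of proportional dimensions.

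We answer both questions for the local behavior of the methods on Gaussian data. Our assumptions concern a sequence of problems with $n\to\infty$.

**(A1)** The entries of $A_0,\dots,A_p$ are independent $N(0,1)$ variables, $p\to\infty$ and $p/(mn)\to0$.

**(A2)** $m\ge2$ and $p\,m^{1/6}/\sqrt n\to\infty$.

The dimensional conditions hold, for example, when $p=m=n$. Assumption (A2) ensures that the spectral norm is nondifferentiable at the optimal residual with high probability. It is needed only for lower bounds. Throughout, we write

$$\omega=\sqrt m+\sqrt n,\qquad \bar\nu=p/\omega,\qquad \alpha=p/(mn),\qquad \theta=\lambda\bar\nu .$$

The paper makes three contributions. Firstly, under (A1) and for $\theta$ bounded away from zero, we determine every eigenvalue of the Newton matrix at the solution up to a factor $1+o(1)$. Its condition number is asymptotically at most $1+\theta$, with equality under (A2). For fixed $\theta$, no diagonal preconditioner improves it asymptotically. Secondly, we show that the local rate of the PPA is asymptotically at most $1/(1+\theta)$, again with equality under (A2). The inner condition number and the outer rate are then asymptotically reciprocal, and at $\theta=1$ four CG steps per outer iteration suffice. Finally, under (A1) and (A2), we show that the best fixed penalty leaves the ADMM with a local rate of $1-\Theta(\sqrt\alpha)$ at unit step length. The matching lower bound holds for every fixed step length. Iterations of the two methods have costs of the same order, so they are separated locally by a factor of order $\sqrt{mn/p}$.

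The main difficulty is the dependence between the data and the solution. We resolve it by an exact computation of Kac–Rice type. This computation is related to the use of curvature measures in [2] and of Steiner formulas in [16].

Section 2 collects preliminaries. Section 3 describes the data as seen from the optimal solution. Sections 4 and 5 treat the dual PPA and the ADMM, and Section 6 concludes. One change of variables is deferred to the Appendix.

**Notation** The Euclidean and Frobenius norms are written $\|\cdot\|$, and $\varphi_k$ is the standard Gaussian density on $\Re^k$. "With high probability" (w.h.p.) means with probability tending to one. Unless stated otherwise, $o(1)$ is a scalar, or a matrix measured in the spectral norm, that tends to zero in probability. We write $a\sim b$ for $a=(1+o(1))b$, and $O_P$ for boundedness in probability.

## 2 Preliminaries

Let $\Pi_u$ be the projection onto $\{Z\mid\|Z\|_*\le u\}$. If $\|W\|_*>u$, then $\Pi_u(W)$ is obtained by replacing each singular value $\sigma_i$ of $W$ by $g_i=(\sigma_i-s)_+$, where $s>0$ is determined by $\sum_ig_i=u$. Let $r$ be the number of positive $g_i$. Let $E_{ij}$ be the outer product of the $i$th left and the $j$th right singular vector.

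Suppose that $s$ is not a singular value of $W$. Then $\Pi_u$ is smooth near $W$. When the $\sigma_i$ are positive and distinct, [6, Proposition 2.3] shows that $\Pi_u'(W)$ has the eigenvalues

$$\frac{g_i-g_j}{\sigma_i-\sigma_j},\quad \frac{g_i+g_j}{\sigma_i+\sigma_j}\quad(i<j\le m),\qquad \frac{g_i}{\sigma_i}\quad(i\le m<j\le n),\tag{2}$$

with eigenvectors $E_{ij}+E_{ji}$, $E_{ij}-E_{ji}$ and $E_{ij}$, respectively. On the span of the $E_{ii}$ it is the orthogonal projector onto $\{\sum_{i\le r}h_iE_{ii}\mid\sum h_i=0\}$.

**Definition 2.1** A pair $(X,Z)$ is *regular* if, for some singular vectors, $X=\sum x_iE_{ii}$ and $Z=\sum z_iE_{ii}$ with $s>0$ and

$$x_1=\dots=x_r=s>x_{r+1}\ge\dots\ge x_m\ge0,\qquad z_1\ge\dots\ge z_r>0=z_{r+1}=\dots=z_m,\qquad \sum z_i=1 .$$

For every $u>0$, the map $(X,Z)\mapsto X+uZ$ is a bijection from the regular pairs onto an open subset of full measure in $\{\|W\|_*>u\}$. Moreover, $\Pi_u(X+uZ)=uZ$.

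Let $\mathcal T$ be the orthogonal complement of $\sum_{i\le r}E_{ii}$ and of all $E_{ij}$ with $i,j>r$. We define the *curvature operator* $C\succeq0$ on $\mathcal T$ by its eigenspaces:

| Eigenvectors | Eigenvalue |
|---|---|
| $\sum_{i,j\le r}h_{ij}E_{ij}$, with $(h_{ij})$ symmetric and traceless | $0$ |
| $E_{ij}+E_{ji}$, $\ i\le r<j\le m$ | $(s-x_j)/z_i$ |
| $E_{ij}-E_{ji}$, $\ i\le r$, $\ i<j\le m$ | $(s+x_j)/(z_i+z_j)$ |
| $E_{ij}$, $\ i\le r$, $\ j>m$ | $s/z_i$ |

**Proposition 2.1** *Let $(X,Z)$ be regular and $u>0$.*

(i) *The operator $V_u:=\Pi_u'(X+uZ)$ equals $u(uI+C)^{-1}$ on $\mathcal T$ and vanishes on $\mathcal T^\perp$.*

(ii) *We have $X\perp\mathcal T$ and $\langle X,Z\rangle=s$. The projection $Z_0$ of $Z$ onto $\mathcal T$ lies in $\ker C$, and $\|Z_0\|^2=\|Z\|^2-1/r$.*

*Proof* For (i), substitute $\sigma_i=x_i+uz_i$ and $g_i=uz_i$ in (2). Repeated or zero singular values are covered by continuity. For (ii), note that $Z_0=\sum_{i\le r}(z_i-1/r)E_{ii}$. □

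**Definition 2.2** The *local rate* of a map $F$ at a fixed point $\bar x$ is the infimum, over all norms $|\cdot|$, of $\limsup_{x\to\bar x}|F(x)-\bar x|/|x-\bar x|$.

If $F$ is differentiable at $\bar x$, its local rate is the spectral radius of $F'(\bar x)$.

**Proposition 2.2** *Let $G$ be a standard Gaussian matrix.*

(i) (cf. [19]) *If $G$ is $k\times l$ with $k\le l$, then all its singular values are within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.*

(ii) (Bernstein's inequality on a net, cf. [19]) *If $G$ is $k\times p$ and $D\succeq0$ is fixed, then with probability at least $1-2e^{-p}$,*
$$\|G^TDG-(\mathrm{Tr}\,D)I\|_2\le K_0\big(\sqrt{p\|D\|_2\mathrm{Tr}\,D}+p\|D\|_2\big),$$
*where $K_0$ is an absolute constant.*

(iii) [15] *If $G$ is $m\times n$ and $m/n\to\tau\in(0,1]$, then the empirical distribution of the $\sigma_j^2/n$ converges in probability to the Marchenko–Pastur law. Its upper edge is $x_+=(1+\sqrt\tau)^2$, and the integral of $(x_+-x)^{-1}$ against it is $1/(\sqrt\tau(1+\sqrt\tau))$.*

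(iv) *If $G$ is $m\times n$ with $2\le m\le n$, then $\sigma_1-\sigma_2=O_P(m^{-1/6})$.*

Part (iv) follows from [17, Theorem 1.4] when $m\to\infty$, and from (i) when $m$ is bounded.

## 3 The data seen from the optimal solution

### 3.1 The joint distribution

The KKT conditions of (1) are

$$\bar X=A_0-A\bar y,\qquad A^T\bar Z=0,\qquad \bar Z\in\partial\|\cdot\|_2(\bar X).\tag{3}$$

For a symmetric operator $0\preceq V\preceq I$, let $\pi(V)$ be the coefficient of $t^p$ in $\det(I-V+tV)$. It is the probability that independent Bernoulli variables, whose means are the eigenvalues of $V$, sum to $p$. On the regular pairs, parametrized by $W=X+Z$, define the measure $d\Theta=\pi(V_1)\,dW$.

Suppose that (3) has a unique solution and that $(\bar X,\bar Z)$ is regular. From now on, $\mathcal T$ and $C$ refer to this pair, and $c_1\le\dots\le c_d$ are the eigenvalues of $C$. Put

$$h=\sqrt{1+\|\bar y\|^2},\qquad (X,Z)=(\bar X/h,\bar Z),\qquad s=\|X\|_2,\qquad \xi=\frac{s\,\bar y}{\|Z\|},$$

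$$\varepsilon=\frac{\|Z\|^2}{s^2},\qquad \kappa=\frac{\|Z_0\|^2}{\|Z\|^2},\qquad \Sigma=I-\frac{\bar y\bar y^T}{h^2}.$$

Then $h^2=1+\varepsilon\|\xi\|^2$, and the curvature operator of $(X,Z)$ is $C/h$.

Choose, as a measurable function of $(X,Z)$, orthonormal eigenvectors $f_1,\dots,f_d$ for $c_1,\dots,c_d$, with $f_1=Z_0/\|Z_0\|$ if $Z_0\ne0$. We use them as coordinates on $\mathcal T$. Let $A_{\mathcal T}$ be the $d\times p$ matrix with rows $f_a^TA$, and let $B=A_{\mathcal T}\Sigma^{-1/2}$.

**Proposition 3.1** *Let the data be standard Gaussian. Almost surely, (3) has a unique solution and $(\bar X,\bar Z)$ is regular. Furthermore:*

(i) *The law of $(X,Z,\xi)$ is*

$$p!\,s^{-p}\varphi_N(X)\,\big(1+\varepsilon\|\xi\|^2\big)^{-(p+1)/2}\Big(1-\kappa+\kappa\frac{\|\xi\|^2}{p}\Big)\varphi_p(\xi)\,d\xi\,d\Theta.\tag{4}$$

(ii) *Given $(X,Z,\xi)$, the matrix $B$ can be generated as follows. Draw a $p$-element set $\mathcal I\subseteq\{1,\dots,d\}$ from a distribution that depends only on $(X,Z)$. Take the product law under which row $\min\mathcal I$ is $N(\sqrt\kappa\,\xi,(1-\kappa)I)$ and all other rows are $N(0,I)$. Reweight this law proportionally to $\det(B_{\mathcal I})^2$.*

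*Proof* See the Appendix. □

In particular, $A_{\mathcal T}$ has rank $p$ almost surely. Generic uniqueness and strict complementarity are classical for semidefinite programs [1]. What we need here is the distributional information.

### 3.2 Comparison with a single Gaussian matrix

**Proposition 3.2** *On $\{(G,u)\mid0<u<\|G\|_*\}$ define*

$$d\mathbb Q=\frac{\sigma_1(G)+\dots+\sigma_r(G)}{r}\;\pi(\Pi_u'(G))\,\varphi_N(G)\,dG\,du,\qquad r=\operatorname{rank}\Pi_u(G).$$

*Then $\mathbb Q$ is a probability measure, and under $\mathbb Q$ the pair $(G-\Pi_u(G),\Pi_u(G)/u)$ has the law of $(X,Z)$.*

*Proof* Write $G=X+uZ$ and $W=X+Z$. For fixed $u$ we have $dG=\det(I-V_1+uV_1)\,dW$ and $V_u=uV_1(I-V_1+uV_1)^{-1}$. Hence $\pi(V_u)\,dG=u^p\,d\Theta$.

The first factor in $d\mathbb Q$ equals $s+u/r$, and $1/r=(1-\kappa)\|Z\|^2$. With $t=su$ we obtain

$$d\mathbb Q=s^{-p}\varphi_N(X)\;t^p\big(1+(1-\kappa)\varepsilon t\big)e^{-t-\varepsilon t^2/2}\,dt\,d\Theta.\tag{5}$$

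Write $1+(1-\kappa)\varepsilon t=\kappa+(1-\kappa)(1+\varepsilon t)$ and integrate the second term by parts. The integral over $t$ becomes

$$p!\,[\kappa J_{p+1}+(1-\kappa)J_p],\qquad J_q=\mathbb E\,e^{-\varepsilon\Gamma_q^2/2},$$

where $\Gamma_q$ is a gamma variable of shape $q$.

By Legendre's duplication formula, $\Gamma_q$ has the same Mellin transform, and hence the same law, as a product $\chi_q\chi_{q+1}$ of independent chi variables. Integrating out the factor $\chi_{p+1}$ in each case gives

$$J_p=\mathbb E(1+\varepsilon\chi_p^2)^{-(p+1)/2},\qquad J_{p+1}=\mathbb E(1+\varepsilon\chi_{p+2}^2)^{-(p+1)/2}.$$

Thus the integral of (5) over $t$ equals the integral of (4) over $\xi$. □

We now adjoin a variable $u$, conditionally independent of the data given $(X,Z)$, such that $(G,u)=(X+uZ,u)$ has law $\mathbb Q$. Let $\sigma_i$ be the singular values of $G$. The eigenvalue $b_a$ of $\Pi_u'(G)$ on $f_a$ satisfies

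$$c_a=hu(1-b_a)/b_a.\tag{6}$$

**Proposition 3.3** *Assume (A1).*

(i) *Events for $G$ whose standard Gaussian probability tends to zero also have $\mathbb Q$-probability tending to zero.*

(ii) $\sum_ab_a\le(1+o(1))p$.

(iii) $s\sim\sigma_1\sim\omega$, $\ u\sim\bar\nu$, $\ \|\xi\|^2\sim p$ *and* $h\sim1$.

(iv) *For each fixed $t_0\in(0,1)$, we have $\sum_{b_a\le t_0}b_a\sim p$ and $\#\{a\mid b_a>t_0\}=o(p)$.*

*Proof* By passing to subsequences, we may assume that $m/n\to\tau\in[0,1]$.

(i) Fix $G$ with positive distinct singular values, and let $u$ increase. The eigenvalues of $\Pi_u'(G)$ are those in (2), together with the indicators of $r>k$ for $k=1,\dots,m$. All are nondecreasing and piecewise smooth in $u$. Let $\mu(u)$ be their sum. Since $dg_i/du=1/r$ for $i\le r$, the last two families in (2) give

$$\mu'(u)\ge\frac{m-1}{2\sigma_1}+\frac{n-m}{\sigma_1}\ge\frac{n-1}{2\sigma_1}\tag{7}$$

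almost everywhere. Consequently,

$$d\mathbb Q\le\frac{2\sigma_1^2}{n-1}\,\pi(\Pi_u'(G))\,\mu'(u)\,\varphi_N(G)\,dG\,du.\tag{8}$$

Let $Y$ be the sum of the Bernoulli variables associated with $\Pi'_u(G)$, and let $Y_a$ be the sum without the $a$th one. For every $a$,

$$\mathbb P(Y=p)\le\mathbb P(Y_a=p)+\mathbb P(Y_a=p-1).$$

The function $u\mapsto\mathbb P(Y>k)$ is nondecreasing with values in $[0,1]$. Its derivative is $\sum_ab_a'(u)\mathbb P(Y_a=k)$ almost everywhere. It follows that $\int\pi(\Pi_u'(G))\mu'(u)\,du\le2$.

The $G$-marginal of $\mathbb Q$ therefore has density at most $4\sigma_1^2/(n-1)$ with respect to the Gaussian law. By Proposition 2.2(i), this density is bounded in $L^2$ uniformly in $n$. The Cauchy–Schwarz inequality proves (i).

(ii) For $\mu\ge p$, Chernoff's bound gives $\mathbb P(Y=p)\le e^{-(\mu-p)^2/(2\mu)}$. By (8), $\mathbb Q(\mu>(1+\delta)p)$ is at most a constant times $\int_{(1+\delta)p}^\infty e^{-(x-p)^2/(2x)}dx$. This tends to zero for every $\delta>0$.

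(iii) By (i), we may apply Proposition 2.2 to $G$. In particular, $\sigma_1\le(1+o(1))\omega$. Integrating (7) and using (ii) gives $u=O_P(p/\omega)=o(m\omega)$.

For each $\delta>0$, w.h.p. a fixed positive fraction of the $\sigma_i$ exceed $(1-\delta)\omega$. This follows from Proposition 2.2(iii) if $\tau>0$, and from Proposition 2.2(i) if $\tau=0$. Since $u=\sum(\sigma_i-s)_+$, we conclude that $s\sim\sigma_1\sim\omega$. For $t=su$ this yields

$$\varepsilon t=u\|Z\|^2/s\le uz_1/s=(\sigma_1-s)/s=o(1).$$

By (5), the conditional law of $t$ given $(X,Z)$ is a mixture of the densities proportional to $t^qe^{-t-\varepsilon t^2/2}$, $q\in\{p,p+1\}$. For such a density put $\psi=t+\varepsilon t^2-(q+1)$. Integration by parts gives

$$\mathbb E\psi=0,\qquad \mathbb E\psi^2=\mathbb E(t+2\varepsilon t^2)\le2(q+1).$$

Hence $t(1+\varepsilon t)\sim p$. Therefore $t\sim p$, $u\sim\bar\nu$ and $\varepsilon p=o(1)$.

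By (4), the conditional law of $\|\xi\|^2$ is a mixture of the $\chi_q^2$ laws, $q\in\{p,p+2\}$, reweighted by $(1+\varepsilon x)^{-(p+1)/2}$. This weight is decreasing in $x$, and it becomes increasing after multiplication by $e^{(p+1)\varepsilon x/2}$. Each component is therefore stochastically between $\chi_q^2/(1+(p+1)\varepsilon)$ and $\chi_q^2$. So $\|\xi\|^2\sim p$, and $h^2=1+\varepsilon\|\xi\|^2\sim1$.

(iv) Fix $\delta>0$. Consider the eigenvalues in (2) with $i\le r$ and either $j>m$ or $\sigma_j\le(1-\delta)\omega$. By (iii), we have $g_i=o(\omega)$ and $\sigma_i\sim\omega$ uniformly in $i\le r$. These eigenvalues are thus uniformly $o(1)$, and their sum is

$$(1+o(1))\,u\omega\Big[\frac{n-m}{\omega^2}+\sum_{\sigma_j\le(1-\delta)\omega}\frac2{\omega^2-\sigma_j^2}\Big].$$

If $\tau=0$, the first term in the bracket tends to one. If $\tau>0$, let $n\to\infty$ and then $\delta\to0$. By Proposition 2.2(iii), the bracket tends to

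$$\frac{1-\sqrt\tau}{1+\sqrt\tau}+\frac{2\tau}{\sqrt\tau(1+\sqrt\tau)}=1.$$

Since $u\omega\sim p$, we obtain $\sum_{b_a\le t_0}b_a\ge(1-o(1))p$. Both assertions now follow from (ii). □

### 3.3 A splitting theorem

The next theorem separates a few directions of low curvature, on which $A^T$ is almost a multiple of an isometry, from the remaining directions, whose total effect is almost scalar. A similar splitting, for designs independent of the weights, is used in [4].

**Theorem 3.1** *Assume (A1). There is a random index $k$ with the following properties. Let $A_L,C_L$ be the blocks of $A_{\mathcal T},C$ indexed by $a\le k$, and let $A_H,C_H$ be the blocks indexed by $a>k$. Then*

$$k=o(p),\qquad \bar\nu/c_{k+1}=o(1),\tag{9}$$

$$A_LA_L^T=p(I+o(1)),\qquad A_H^TC_H^{-1}A_H=\omega(I+o(1)),\qquad A^TA=N(I+o(1)).\tag{10}$$

*If (A2) also holds, then w.h.p. $c_1=0$ and $k\ge1$.*

*Proof* Proposition 3.3(iv) remains true for a deterministic sequence $t_0\to0$ that decreases slowly enough. Let $k=\#\{a\mid b_a>t_0\}$. By (6) and Proposition 3.3, we obtain (9) and

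$$\mathrm{Tr}\,C_H^{-1}=\frac1{hu}\sum_{a>k}\frac{b_a}{1-b_a}\sim\omega.\tag{11}$$

We next construct a coupling

$$B=B^0+\Delta,\qquad\|\Delta\|_2=o(\sqrt p),\tag{12}$$

in which $B^0$ is standard Gaussian given $(X,Z,u)$. Draw $\mathcal I$ as in Proposition 3.1(ii). The rows outside $\mathcal I$ are already independent standard Gaussians.

Let $w_1,\dots,w_p$ be the rows in $\mathcal I$, with Gram–Schmidt expansions $w_i=\sum_{j\le i}\ell_{ij}q_j$. Before reweighting, and given $w_1$, the frame $(q_2,\dots,q_p)$ and the $\ell_{ij}$ with $i\ge2$ are independent, and $\ell_{ii}^2$ has the $\chi^2_{p-i+1}$ law. The weight is

$$\det(B_{\mathcal I})^2=\|w_1\|^2\prod_{i\ge2}\ell_{ii}^2 .$$

It therefore reweights $w_1$ by $\|w_1\|^2$ and adds two degrees of freedom to each $\ell_{ii}^2$, $i\ge2$. This effect is familiar from volume sampling [9].

Realize the second change by adding an independent $\chi_2^2$ variable to each $\ell_{ii}^2$. The rows $w_2,\dots,w_p$ then differ from standard Gaussian rows, independent of $w_1$, by mutually orthogonal vectors. The largest length of these vectors is $O_P(\sqrt{\log p})$.

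Before reweighting, $\|w_1\|^2$ has conditional mean $\kappa\|\xi\|^2+(1-\kappa)p\sim p$ and conditional variance $O_P(p)$. By the Cauchy–Schwarz inequality, $\|w_1\|^2\sim p$ also holds after reweighting. Given $(X,Z,u,\mathcal I)$, the law of $\xi$ is rotation invariant, and so is that of $w_1$. Rescaling $w_1$ to an independent $\chi_p$ length thus produces a standard Gaussian row and moves $w_1$ by $o(\sqrt p)$. This proves (12).

The index $k$ and the operator $C/h$ are functions of $(X,Z,u)$, so Proposition 2.2 applies conditionally. By part (i), the singular values of $B^0_L$ are $(1+o(1))\sqrt p$. By (9), $p\|C_H^{-1}\|_2=o(\omega)$. Part (ii) and (11) then show that the singular values of $C_H^{-1/2}B_H^0$ are $(1+o(1))\sqrt\omega$.

The perturbation $\Delta$ changes these two families by $o(\sqrt p)$ and $o(\sqrt\omega)$, respectively. Since $\Sigma=I+o(1)$, the first two relations in (10) follow. The third is Proposition 2.2(i) applied to $A$.

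Finally, $r=1$ implies $u\le\sigma_1-\sigma_2$. Under (A2), $u\sim\bar\nu$ and $\bar\nu m^{1/6}\to\infty$. Propositions 2.2(iv) and 3.3(i) then give $r\ge2$ w.h.p. In that case $c_1=0$ and $b_1=1$. □

For complex $\nu$, put $R(\nu)=A_H^T(C_H-\nu I)^{-1}A_H$. Comparing $(c_a-\nu)^{-1}$ with $c_a^{-1}$ and using (9) and (10), we obtain for each fixed $K$, uniformly in $\nu$,

$$R(\nu)=\omega(I+o(1))\ \text{ if }|\nu|\le K\bar\nu,\qquad \|R(\nu)\|_2\le(1+o(1))\omega\ \text{ if }\operatorname{Re}\nu\le K\bar\nu.\tag{13}$$

## 4 Local convergence of the Newton-CG based dual PPA

For problem (1), an exact step of the dual PPA [6, Algorithm 3.1] maps $Z$ to

$$Z^+=\Pi_1\big(Z+\lambda(A_0-Ay)\big),\quad\text{where } y \text{ solves }\ A^T\Pi_1\big(Z+\lambda(A_0-Ay)\big)=0.\tag{14}$$

In this section $V=\Pi_1'(\bar Z+\lambda\bar X)$. By Proposition 2.1, $V$ equals $(I+\lambda C)^{-1}$ on $\mathcal T$ and vanishes on $\mathcal T^\perp$. The Newton matrix of the equation for $y$, evaluated at the solution, is

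$$M_\lambda=\lambda A^TVA=A_{\mathcal T}^T(C+\lambda^{-1}I)^{-1}A_{\mathcal T}.$$

It is almost surely positive definite.

### 4.1 The spectrum of the Newton matrix

**Theorem 4.1** *Assume (A1) and fix $\theta_0>0$. Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $M_\lambda$.*

(i) *Uniformly in $1\le j\le p$ and $\theta\ge\theta_0$,*
$$\mu_j\sim\omega\Big(1+\frac{\theta}{1+\lambda c_j}\Big).$$
*All but $o(p)$ of the eigenvalues are $(1+o(1))\omega$.*

(ii) *Uniformly in $\theta\ge\theta_0$, we have $\operatorname{cond}(M_\lambda)\le(1+o(1))(1+\theta)$. Under (A2), $\operatorname{cond}(M_\lambda)\sim1+\theta$.*

(iii) *For fixed $\theta$, we have $\inf_D\operatorname{cond}(D^{-1/2}M_\lambda D^{-1/2})\sim\operatorname{cond}(M_\lambda)$, where $D$ ranges over all positive diagonal matrices.*

*Proof* We have

$$M_\lambda=R(-1/\lambda)+A_L^T(C_L+\lambda^{-1}I)^{-1}A_L .$$

Since $1/\lambda\le\bar\nu/\theta_0$, the first term is $\omega(I+o(1))$ by (13). By (10) and the min-max principle, the nonzero eigenvalues of the second term are

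$$(1+o(1))\frac p{c_j+1/\lambda}=(1+o(1))\frac{\omega\theta}{1+\lambda c_j},\qquad j\le k.$$

For $j>k$ we have $\theta/(1+\lambda c_j)\le\bar\nu/c_j=o(1)$. Weyl's inequality gives (i). Part (ii) follows from (i) and the last statement of Theorem 3.1.

For (iii), replace $A$ by $AO$ with $O$ orthogonal. This preserves the law of the data and leaves $(\bar X,\bar Z)$ unchanged. Hence the law of $M_\lambda$ is invariant under orthogonal conjugation. Concentration on the sphere and a union bound give

$$\max_i(M_\lambda)_{ii}=\mathrm{Tr}\,M_\lambda/p+O_P\big(\mu_1\sqrt{\log p/p}\big)\sim\omega .$$

Let $v$ be a unit eigenvector for $\mu_1$. Averaging over all sign changes of its coordinates, we find $v'$ with $|v_i'|=|v_i|$ and $v'^TM_\lambda v'\le\max_i(M_\lambda)_{ii}$. For every diagonal $D$ we have $v'^TDv'=v^TDv$. The preconditioned condition number is therefore at least $\mu_1/\max_i(M_\lambda)_{ii}\sim\mu_1/\mu_p$. □

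### 4.2 The rate of the outer iteration

Let $\mathcal K=\mathcal T\cap\ker A^T$ and

$$\nu_1=\inf\{\langle z,Cz\rangle\mid z\in\mathcal K,\ \|z\|=1\}.$$

**Theorem 4.2** *Assume (A1). Almost surely, for every $\lambda>0$, the map (14) has local rate $1/(1+\lambda\nu_1)$ at $\bar Z$. Moreover, $\nu_1\ge(1-o(1))\bar\nu$, and $\nu_1\sim\bar\nu$ under (A2). Thus, uniformly in $\lambda$, the local rate is at most $(1+o(1))/(1+\theta)$, with equality under (A2).*

*Proof* Since $M_\lambda\succ0$, the implicit function theorem shows that (14) is smooth near $\bar Z$. Its derivative $T_\lambda$ sends $z$ to $z^+=V(z-\lambda Av)$, where $v$ is determined by $A^Tz^+=0$. Hence $z^+\in\mathcal K$ and $(I+\lambda C)z^+-z\perp\mathcal K$.

So $T_\lambda$ vanishes on $\mathcal K^\perp$, and on $\mathcal K$ it is the inverse of the compression of $I+\lambda C$. It is symmetric and has norm $1/(1+\lambda\nu_1)$.

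Let $z=(z_L,z_H)\in\mathcal K$ and $0\le\nu\le\bar\nu$. Put $b=A_L^Tz_L=-A_H^Tz_H$. Minimizing over $z_H$ with $b$ fixed gives

$$\langle z_H,(C_H-\nu I)z_H\rangle\ge b^TR(\nu)^{-1}b=(1+o(1))\,\bar\nu\|z_L\|^2,\tag{15}$$

by (10) and (13). Since $C_L\succeq0$, it follows that

$$\langle z,(C-\nu I)z\rangle\ge\big((1-o(1))\bar\nu-\nu\big)\|z_L\|^2 .$$

This proves the lower bound on $\nu_1$.

If $c_1=0$, take $z_L=f_1$ and $z_H=-C_H^{-1}A_HR(0)^{-1}b$. Then $z\in\mathcal K$ and $\|z\|\ge1$. Equality holds in (15) with $\nu=0$, so $\langle z,Cz\rangle\sim\bar\nu$. □

### 4.3 A fixed number of CG steps

We now replace the stopping tests and safeguards of [6] by a fixed amount of inner work.

**Algorithm 4.1** Given $\lambda>0$ and an integer $j\ge1$, map $(y,Z)$ to $(y^+,Z^+)$ as follows.

*Step 1.* Put $W=Z+\lambda(A_0-Ay)$. Apply $j$ steps of CG, started at zero, to
$$\lambda A^T\Pi_1'(W)A\,\Delta y=A^T\Pi_1(W).$$

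*Step 2.* Put $y^+=y+\Delta y$ and $Z^+=\Pi_1(Z+\lambda(A_0-Ay^+))$.

**Theorem 4.3** *Assume (A1), and take $\lambda=(\sqrt m+\sqrt n)/p$ and $j=4$. Then w.h.p. Algorithm 4.1 is well defined near $(\bar y,\bar Z)$ and has local rate less than $2/3$ there.*

*Proof* Here $\theta=1$. On a system with condition number $K$, $j$ steps of CG reduce the error in the energy norm by a factor of at most $2((\sqrt K-1)/(\sqrt K+1))^j$. For $K=2$ and $j=4$ this factor is less than $0.0018$.

Put $\gamma=1/400$. By Theorems 4.1 and 4.2, w.h.p. the CG factor is below $\gamma$ for all symmetric matrices near $M_\lambda$, and $\|T_\lambda\|_2\le0.51$. Fix such an instance. In the rest of the proof, $o(\cdot)$ refers to the limit $(y,Z)\to(\bar y,\bar Z)$.

Put $z=Z-\bar Z$ and $w=\lambda V^{1/2}A(y-\bar y)$, and define $z^+,w^+$ in the same way. Then $\|w\|$ is $\sqrt\lambda$ times the $M_\lambda$-norm of $y-\bar y$. Let $e=\|z\|+\|w\|$, and let $Q$ be the orthogonal projector onto the range of $V^{1/2}A$.

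An exact Newton step would give $w^+=QV^{1/2}z+o(e)$. The CG estimate therefore yields

$$w^+=QV^{1/2}z+\tilde w,\qquad\|\tilde w\|\le\gamma\|w-QV^{1/2}z\|+o(e)\le\gamma e+o(e).$$

Since $T_\lambda=V^{1/2}(I-Q)V^{1/2}$, we also have

$$z^+=Vz-V^{1/2}w^++o(e)=T_\lambda z-V^{1/2}\tilde w+o(e).$$

Using $\|V\|_2\le1$, we conclude that

$$\|z^+\|+\sqrt\gamma\|w^+\|\le\big(\|T_\lambda\|_2+3\sqrt\gamma\big)\big(\|z\|+\sqrt\gamma\|w\|\big)+o(e).$$

The factor is at most $0.51+0.15<2/3$. □

An iteration requires two reduced SVDs and a bounded number of products with $A$, $A^T$ and $\Pi_1'(W)$. By [6, Sect. 4.4], its cost is $O(pmn+m^2n)$. This is also the order of the cost of one ADMM iteration.

## 5 Comparison with the ADMM

With a fixed penalty $\beta>0$ and step length $\varrho$, the ADMM of [6, Sect. 5] maps $(X,Z)$ to $(X^+,Z^+)$ by

$$\begin{aligned}y^+&=(A^TA)^{-1}A^T(A_0-X+Z/\beta),\\ X^+&=(I-\Pi_{1/\beta})(A_0-Ay^++Z/\beta),\\ Z^+&=Z-\varrho\beta(Ay^++X^+-A_0).\end{aligned}$$

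In this section $u=1/\beta$, $V=\Pi_u'(\bar X+u\bar Z)$, and $P$ is the orthogonal projector onto the range of $A$. The map is smooth near $(\bar X,\bar Z)$. In the variables $x=X-\bar X$ and $z=(Z-\bar Z)/\beta$, its linearization is

$$q=P(z-x),\qquad x^+=(I-V)(z-q),\qquad z^+=z-\varrho(q+x^+).\tag{16}$$

**Proposition 5.1** *Let $\eta$ be complex, put $\eta'=\eta/\varrho$, and suppose that $|\eta|+|\eta'|<1$. Define*

$$\nu=\frac{u\eta'}{1-\eta'},\qquad \chi=\frac{\eta(1-\eta')}{u(1-\eta-\eta')},\qquad S(\eta)=\begin{bmatrix}C-\nu I&A_{\mathcal T}\\A_{\mathcal T}^T&\chi A^TA\end{bmatrix}.$$

*Then $1-\eta$ is an eigenvalue of (16) if and only if $S(\eta)$ is singular.*

*Proof* Let $(x^+,z^+)=(1-\eta)(x,z)$. The last equation in (16) says that $(1-\eta)x=\eta'z-q$. After $x$ is eliminated, the other two become

$$V(z-q)=(1-\eta')z,\qquad \eta q+(1-\eta-\eta')Pz=0,$$

with $q$ in the range of $A$. The elimination is reversible, and $(x,z)=0$ if and only if $(z,q)=0$.

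Write $uq=(1-\eta')Av$. By Proposition 2.1(i), the first equation means that $z\in\mathcal T$ and $(C-\nu I)z+A_{\mathcal T}v=0$. The second then reads $A_{\mathcal T}^Tz+\chi A^TAv=0$. □

**Theorem 5.1** *Assume (A1).*

(i) *Assume also (A2), and fix $\varrho>0$. Then w.h.p., simultaneously for all $\beta>0$, the linearization (16) has a real eigenvalue in*
$$\big[\,1-(2+o(1))\sqrt{\varrho\alpha},\ 1\,\big).$$
*In particular, the local rate of the ADMM is at least $1-(2+o(1))\sqrt{\varrho\alpha}$.*

(ii) *For $\varrho=1$ and $\beta=\omega/(2\sqrt{pmn})$, the local rate is at most $1-(1-o(1))\sqrt\alpha$.*

*Proof* Put $t=\eta/\sqrt{\varrho\alpha}$ and $\ell=u\sqrt{\alpha/\varrho}/\bar\nu$. Whenever $\eta\to0$, we have, uniformly in $\beta$,

$$\nu\sim\ell t\,\bar\nu,\qquad \chi N\sim(t/\ell)\,\omega.\tag{17}$$

If $\ell t$ and $t/\ell$ are bounded, we can eliminate the block $C_H-\nu I$ from $S(\eta)$. By (10) and (13), this leaves

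$$\begin{bmatrix}C_L-\nu I&A_L\\A_L^T&E\end{bmatrix},\qquad E=\chi A^TA-R(\nu)=\omega\big((t/\ell-1)I+o(1)\big).\tag{18}$$

For real $\eta$ the eliminated block is positive definite. In that case (18) and $S(\eta)$ have the same number of negative eigenvalues.

(i) The matrix $A_{\mathcal T}$ has rank $p$, and by Theorem 4.2, $C$ is w.h.p. positive definite on $\ker A_{\mathcal T}^T$. Hence $S(0)$ is nonsingular and has exactly $p$ negative eigenvalues. Fix $\delta\in(0,1)$. We consider two cases.

*Case 1: $\ell\le2+\delta$.* Take $t=(1+\delta)\ell$. Then $E\succ0$, so (18) has at most $k<p$ negative eigenvalues.

*Case 2: $\ell>2+\delta$.* Take $t=2/\ell$. Then $E\prec0$. Since $c_1=0$, the first diagonal entry of the Schur complement $C_L-\nu I-A_LE^{-1}A_L^T$ is

$$\bar\nu\Big(-2+\frac1{1-2/\ell^2}+o(1)\Big)<0.$$

So (18) has at least $p+1$ negative eigenvalues.

In both cases $t\le(1+\delta)(2+\delta)$, and the inertia of $S(\eta)$ differs from that of $S(0)$. By continuity, $S(\eta_0)$ is singular for some $\eta_0\in(0,\eta]$. All estimates are uniform in $\beta$, and $\delta$ is arbitrary. Proposition 5.1 now proves (i).

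(ii) Here $\ell=2$. For $\varrho=1$, the map (16) factors through $w=z-q$, with $x^+=(I-V)w$ and $z^+=Vw$. Its nonzero eigenvalues are therefore eigenvalues of

$$(I-P)V+P(I-V)=\tfrac12\big(I+(I-2P)(2V-I)\big).$$

They lie in the disc with center $1/2$ and radius $1/2$. Thus each such eigenvalue $1-\eta$ satisfies

$$|\eta|^2\le\operatorname{Re}\eta,\qquad |1-\eta|^2\le1-\operatorname{Re}\eta .$$

Fix $\delta\in(0,1)$ and suppose that $|1-\eta|\ge1-(1-\delta)\sqrt\alpha$. Then $\operatorname{Re}\eta\le2\sqrt\alpha$, so $\eta\to0$ and (17) applies. Also,

$$\operatorname{Re}\nu=u\,\frac{\operatorname{Re}\eta-|\eta|^2}{|1-\eta|^2}\in[0,5\bar\nu].$$

We show that $S(\eta)$ is nonsingular, which contradicts Proposition 5.1.

Suppose first that $|t|\ge8$. Then $|\operatorname{Im}\nu|\ge\bar\nu$, so $C-\nu I$ is invertible. By (10) and (13),

$$\|A_{\mathcal T}^T(C-\nu I)^{-1}A_{\mathcal T}\|_2\le(2+o(1))\omega .$$

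The least singular value of $\chi A^TA$ is at least $(4-o(1))\omega$. Hence $S(\eta)$ is nonsingular.

Suppose now that $|t|\le8$. Then $|1-\eta|=1-\sqrt\alpha\operatorname{Re}t+O(\alpha)$, so $\operatorname{Re}t\le1-\delta/2$ for large $n$. The block $E$ in (18) is invertible, and its Schur complement is

$$C_L+\bar\nu\Big(\frac{2\zeta^2}{1+\zeta}I+o(1)\Big),\qquad\zeta=1-t .$$

For $c\ge0$, the roots of $\zeta^2+c\zeta+c$ have nonpositive real parts. Hence $2\zeta^2/(1+\zeta)$ stays at a positive distance from $(-\infty,0]$ on the compact set $\{\operatorname{Re}\zeta\ge\delta/2,\ |\zeta|\le9\}$. Since $C_L$ is symmetric and positive semidefinite, the Schur complement is nonsingular. □

**Remark 5.1** For $p=m=n$, Theorem 4.3 gives a local rate below $2/3$ with $\lambda=2/\sqrt n$. For $\varrho=1$, Theorem 5.1 places the best local rate of the ADMM between $1-(2+o(1))/\sqrt n$ and $1-(1-o(1))/\sqrt n$.

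## 6 Conclusion

Under (A1) and (A2), the single number $\theta=\lambda p/(\sqrt m+\sqrt n)$ determines both the conditioning of the Newton systems at the solution and the local rate of the dual PPA. At $\theta=1$, a bounded number of matrix-vector products gives a constant local reduction of the error. The ADMM with any fixed penalty needs at least order $\sqrt{mn/p}$ iterations for the same reduction along its slowest mode.

All these results are local and assume exact arithmetic. We have not estimated the size of the neighborhoods in which the rates take effect. The experiments in [6] use uniformly distributed entries and adaptive parameters, so our theorems provide a mechanism for their outcome and not a prediction of the iteration counts. Non-Gaussian data and linear constraints on $y$ remain open.

## Appendix: Proof of Proposition 3.1

For $\|W\|_*>1$ put $Z=\Pi_1(W)$ and $X=W-Z$. For $y\in\Re^p$ put $h=\sqrt{1+\|y\|^2}$. Define

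$$\mathcal M=\{(W,y,A)\mid\|W\|_*>1,\ A^TZ=0\},\qquad\Phi(W,y,A)=(hX+Ay,\ A).$$

Almost surely $A_0$ is not in the range of $A$. By the Moreau decomposition, the fiber $\Phi^{-1}(A_0,A)$ is then in bijection with the solution set of (3). This set is nonempty and convex.

*Uniqueness and regularity.* Near a point $W^0$ let $e=\Pi_1(W^0)/\|\Pi_1(W^0)\|$, and write

$$A=\tilde A-e\,Z^T\tilde A/\langle e,Z\rangle,\qquad e^T\tilde A=0 .$$

In the coordinates $(W,y,\tilde A)$, the map $\Phi$ is locally Lipschitz between spaces of dimension $N(p+1)$. By the area formula, almost every fiber is countable. By convexity it is then a single point. Nonregular pairs form a null set in these coordinates, so their image is also null.

*The Jacobian.* Equip the regular part of $\mathcal M$ with the measure $dW\,dy\,dA$, where $dA$ is Lebesgue measure on $(Z^\perp)^p$. At $W=W^0$ it agrees with the coordinate measure, so we may compute the Jacobian there. With $V=V_1$, the differentials are

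$$\dot A=\dot{\tilde A}-e\,(V\dot W)^TA/\|Z\|,\qquad \dot A_0=h(I-V)\dot W+X\dot h+A\dot y+\dot Ay .$$

A row operation removes $\dot Ay$. Since $VX=0$, a column operation removes $X\dot h$. The Jacobian is therefore

$$\|Z\|^{-p}\left|\det\begin{bmatrix}h(I-V)&A\\A^TV&0\end{bmatrix}\right|=\|Z\|^{-p}h^{N-p}\sum_{|\mathcal I|=p}w_{\mathcal I}\det(A_{\mathcal I})^2.\tag{19}$$

Here the rows of $A$ are taken in an eigenbasis of $V$ that extends $f_1,\dots,f_d$. If $v_a$ are the eigenvalues, the weights are

$$w_{\mathcal I}=\prod_{a\in\mathcal I}v_a\prod_{a\notin\mathcal I}(1-v_a).$$

Formula (19) follows from a Schur complement and the Cauchy–Binet formula when all $v_a<1$, and by continuity in general. The weights sum to $\pi(V)$. If $w_{\mathcal I}>0$, then $\mathcal I\subseteq\{1,\dots,d\}$, and $1\in\mathcal I$ whenever $\kappa>0$.

*The Gaussian density.* For fixed $y$, the vector $A_0-Ay$ has density $h^{-N}\varphi_N(X)$ at $hX$. Given $A_0-Ay=hX$, the vectors $A^Tf$ for orthonormal $f$ are independent with laws

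$$N(-\langle X,f\rangle y/h,\ \Sigma),\qquad \Sigma=I-yy^T/h^2 .$$

We have $\Sigma y=y/h^2$ and $\det\Sigma=h^{-2}$. Hence the conditional density of $A^TZ$ at zero is $\|Z\|^{-p}h\,\varphi_p(\xi)$, where $\xi=sy/\|Z\|$. Integration against $\|Z\|^{-p}dA$ over $(Z^\perp)^p$ amounts to multiplying by this density and conditioning on $A^TZ=0$.

By Proposition 2.1(ii), every $f_a$ is orthogonal to $X$. Every $f_a$ with $a\ge2$ is orthogonal to $Z$, and $\langle f_1,Z\rangle=\sqrt\kappa\|Z\|$. The conditioning fixes the centered version of $A^TZ/\|Z\|$ at $\xi/h=\Sigma^{1/2}\xi$.

After conditioning, the rows of $B=A_{\mathcal T}\Sigma^{-1/2}$ are thus independent. The first is $N(\sqrt\kappa\,\xi,(1-\kappa)I)$ and the others are $N(0,I)$. If $\kappa=0$, all rows are standard, so row $\min\mathcal I$ has the stated law in every case. The Gram–Schmidt process now gives, whenever $w_{\mathcal I}>0$,

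$$\mathbb E\det(A_{\mathcal I})^2=h^{-2}(p-1)!\,\big(\kappa\|\xi\|^2+(1-\kappa)p\big).\tag{20}$$

Multiplying these factors, we find that $(W,y)$ has density

$$p!\,\varphi_N(X)\,\pi(V)\,\|Z\|^{-p}h^{-p-1}\big(1-\kappa+\kappa\|\xi\|^2/p\big)\varphi_p(\xi).$$

The substitution $dy=(\|Z\|/s)^p\,d\xi$ gives (4).

Given $(W,y)$, the law of $B$ is the product law above, reweighted by (19). Since (20) does not depend on $\mathcal I$, this is the mixture described in (ii), with probabilities $w_{\mathcal I}/\pi(V)$. □
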